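# The Complexity of HyperLTL with Scoped Stuttering: A Trichotomy for Propositional Clocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-checking HyperLTL with stuttering or with contexts is equivalent to truth in second-order arithmetic. We ask which combinations of asynchronous operators are responsible for this. A *clock* is a stuttering criterion that may be confined to a scope, i.e., to the blocks of other criteria. Each finite family of clocks, some of which may be used with contexts, induces a prenex hyperlogic with future operators. We classify all families whose criteria are sets of propositions and refine their scopes. Model-checking is decidable, equivalent to truth in first-order arithmetic, or equivalent to truth in second-order arithmetic, and the cycles of a finite graph determine which.

For these families, the problem is decidable exactly when there are no contexts and the clocks are synchronous with respect to ordinal timestamps. In that case, the space bounds of HyperLTL hold at every alternation depth. This upper bound extends to all criteria definable in LTL with past, so arbitrarily many nested stuttering criteria can be combined in one specification.

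## 1 Introduction

Hyperproperties [8] are requirements that compare executions of a system, and they are central to information-flow security. HyperLTL [7] specifies them by quantifying over traces, which it then reads in lockstep. Its model-checking problem is decidable [13]. Lockstep comparison is too rigid when the corresponding events of two executions happen at different times, and several asynchronous hyperlogics address this. We are concerned with the following three.

- HyperLTL$_S$ [5] labels temporal operators by *stuttering criteria*, which are finite sets of LTL formulas. One step moves each trace to the next position where the criterion changes its value.
- HyperLTL$_C$ [5] has *contexts*, which let some traces move while the others wait.
- GHyLTL$_{S+C}$ [4] has both features, as well as past operators and quantifiers under temporal operators.

Regaud and Zimmermann [19] proved that model-checking is equivalent to truth in second-order arithmetic for all three logics. They later proved the same for the trajectory-based logic A-HLTL [2, 20]. They attribute this complexity to the fact that a finite system may have uncountably many traces.

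The known decidable fragments of the stuttering logics compare traces along a single criterion. This is the case for simple HyperLTL$_S$ [5], for simple GHyLTL$_{S+C}$ [4], and, with one criterion per trace, for the fixpoint logic of Gutsfeld et al. [14]. Two criteria already cause undecidability [5]. Partly for this reason, Bombardelli et al. [4] conjectured that their simple fragment is the largest decidable one that contains simple HyperLTL$_S$ and allows arbitrary Boolean combinations and nesting of temporal operators.

Yet natural specifications need more than one notion of time. Consider a server that works in rounds, each starting with a change of the proposition $r$. An observer sees the output $o$ of the public rounds cycle by cycle, but cannot time the other rounds. Let $g$ step from round to round, let $c$ step from cycle to cycle *within the current round*, and let $\mathit{last}$ hold in the final cycle of each round. Noninterference for a secret $h$ that is read once per round is expressed by

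$$\forall x.\forall y.\exists z.\ \mathbf G_g\Big((h_x\leftrightarrow h_z)\wedge\big(\mathit{pub}_y\to \mathbf G_c(o_y\leftrightarrow o_z)\wedge \mathbf F_c(\mathit{last}_y\wedge \mathit{last}_z)\big)\Big).$$

We call $g$ a *global* clock and $c$ a *scoped* clock. Our aim is to determine which clocks can be combined, and at what cost.

We associate a finite graph with each family of clocks. Two clocks are linked if they can tick at the same position. A *strict* edge leads from one clock to another if the first can skip a tick of the second, or if the second may be used with contexts. Our main result (Theorem 3) is the classification in Table 1. It applies to all *propositional* families, i.e., those whose criteria are sets of propositions and refine their scopes.

| Cycles containing a strict edge | Model-checking | Ultimately periodic traces suffice |
|---|---|---|
| none | in $m$-EXPSPACE for $m$ quantifier alternations | yes |
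| some, but none through a global clock | equivalent to first-order arithmetic | yes |
| some through a global clock | equivalent to second-order arithmetic | no |

*Table 1: The trichotomy for propositional families. The upper bounds hold for all families.*

First, we show that a family has no such cycle exactly when it has no contexts and is *synchronous in ordinal time*. This means that positions can be given ordinal timestamps so that each clock always adds the same ordinal. We derive a model-checking algorithm with the space bounds of HyperLTL. It covers the example above and, more generally, any number of arbitrary criteria, each confined to the blocks of the previous ones.

These nested logics extend simple HyperLTL$_S$, and their operators can be combined freely. They lack the past operators and pointed quantifiers of simple GHyLTL$_{S+C}$. Unlike simple HyperLTL$_S$, they cannot be reduced to HyperLTL by re-encoding each trace (Proposition 1).

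Then, we show that uncountability matters only in the last row of the table. In the other two, every system satisfies the same sentences as its countable set of ultimately periodic traces.

Finally, we extract addition from every cycle with a strict edge. The two lower bounds of Regaud and Zimmermann follow from the smallest cases: two global clocks, and one global clock with contexts. The criterion cannot be checked pairwise, as there are three clocks that are undecidable together although any two of them are decidable.

Several ingredients have precedents. Temporal logics and automatic structures over the ordinals $\omega^k$ are studied in [10, 12]. Hierarchical counters are used to align program executions in [22]. Hypernode automata [1] combine synchronization on actions with asynchronous comparison of the segments between them. The composition argument in Section 4 is that of Feferman and Vaught [11], in the automata form of Bès [3].

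## 2 Preliminaries

We use the notation of [19]. A trace over a finite set $\mathrm{AP}$ of propositions is a word in $(2^{\mathrm{AP}})^\omega$, and a pointed trace is a trace together with a position. Transition systems $\mathcal T$ are finite and vertex-labeled, have an initial vertex, and have no dead ends. Their set of traces is denoted by $\mathrm{Tr}(\mathcal T)$. PLTL is LTL with the past operators $\mathbf Y$ and $\mathbf S$. The size of a formula is its number of distinct subformulas.

Truth in first-order (second-order) arithmetic is the set of true sentences about $(\mathbb N,+,\cdot,<)$ with quantification over numbers (numbers and sets of numbers). Two problems are *equivalent* if they are many-one reducible to each other. We write $0$-EXPSPACE for PSPACE.

**Stuttering.** A *criterion* is a finite set $\Gamma$ of PLTL formulas. The *proper $\Gamma$-changepoints* of a trace are $0$ and the positions $i>0$ at which some formula of $\Gamma$ has a different truth value than at $i-1$. If there is a last proper one, all later positions are $\Gamma$-changepoints by convention. In particular, every position is an $\emptyset$-changepoint. The $\Gamma$-successor of $i$ is the least $\Gamma$-changepoint greater than $i$.

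At positive positions, $\Gamma$-changepoints are defined by the formula $\mathit{cp}_\Gamma=\gamma\vee\mathbf G\neg\gamma$, where $\gamma=\bigvee_{\theta\in\Gamma}\neg(\theta\leftrightarrow\mathbf Y\theta)$.

**Clocks.** A *clock* is a pair $c=(\Gamma,\mathcal D)$ of a criterion $\Gamma$ and a finite set $\mathcal D$ of criteria, its *scope*. It is *global* if $\mathcal D=\emptyset$ and *scoped* otherwise. A *barrier* of $c$ is a positive position that is a $\Delta$-changepoint for some $\Delta\in\mathcal D$. A scoped clock has infinitely many barriers on every trace.

The *step* of $c$ from position $i$ leads to the $\Gamma$-successor $j$ of $i$, provided that $(i,j]$ contains no barrier. Otherwise, the step is undefined. If it is defined, we say that $c$ *ticks at* $j$ and *skips* the positions strictly between $i$ and $j$.

With $\tau_c=\mathit{cp}_\Gamma$ and $\beta_c=\bigvee_{\Delta\in\mathcal D}\mathit{cp}_\Delta$, the step is defined exactly where

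$$\mathit{def}_c=\mathbf X\big((\neg\tau_c\wedge\neg\beta_c)\mathbin{\mathbf U}(\tau_c\wedge\neg\beta_c)\big)$$

holds. The ticks are defined by $\mathit{tick}_c=\mathbf Y\,\mathit{true}\wedge\tau_c\wedge\neg\beta_c$. The skipped positions are the positive ones satisfying $\neg\tau_c\wedge\neg\beta_c\wedge\mathit{def}_c$.

A clock $(\Gamma,\mathcal D)$ is *propositional* if $\Gamma$ is a set of propositions, each $\Delta\in\mathcal D$ is a nonempty set of propositions, and $\Gamma$ refines the scope, i.e., $\Gamma=\emptyset$ or $\bigcup\mathcal D\subsetneq\Gamma$.

A *family* $\mathcal F$ is a finite nonempty set of clocks, some of which are designated as *context clocks*. It is propositional if all its clocks are.

**HyperLTL with Scoped Stuttering.** The *bodies* of HyperLTL$[\mathcal F]$ are generated by

$$\psi::=\theta_x\mid\neg\psi\mid\psi\vee\psi\mid\mathbf X_{c,C}\,\psi\mid\psi\mathbin{\mathbf U_{c,C}}\psi .$$

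Here, $\theta$ is a PLTL formula, $x$ is a trace variable, $c\in\mathcal F$, and $C$ is a finite nonempty set of variables. The variables of a body are those occurring in its *tests* $\theta_x$ and in its sets $C$. Unless $c$ is a context clock, $C$ must contain all variables of the operands. We omit $C$ if it consists of exactly these variables, and we derive $\mathbf F$ and $\mathbf G$ as usual.

Bodies are evaluated on assignments of pointed traces to variables. A $(c,C)$-step applies the step of $c$ to every variable in $C$ and leaves the others unchanged. It is defined if all these individual steps are.

- $\theta_x$ holds if $\theta$ holds at the pointed trace assigned to $x$.
- $\mathbf X_{c,C}\,\psi$ holds if the $(c,C)$-step is defined and $\psi$ holds after it.
- $\psi_1\mathbin{\mathbf U_{c,C}}\psi_2$ holds if there is an $n\ge0$ such that $n$ consecutive $(c,C)$-steps are defined, $\psi_2$ holds after $n$ steps, and $\psi_1$ holds after $j$ steps for all $j<n$.

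A sentence is a body preceded by quantifiers for all its variables. Quantifiers range over a given set of traces and place the pointer at $0$. The truth of a body depends only on its own variables, so formulas built from bodies by Boolean connectives and quantifiers can be put into prenex form.

The model-checking problem asks, given $\mathcal T$ and $\varphi$, whether $\mathrm{Tr}(\mathcal T)\models\varphi$. Both may use propositions that do not occur in $\mathcal F$.

**Remark 1.** HyperLTL$[\mathcal F]$ is a fragment of GHyLTL$_{S+C}$. A test $\theta_x$ is $\theta$ evaluated in the context $\langle x\rangle$. For $c=(\Gamma,\mathcal D)$ and $D=\bigwedge_{x\in C}(\mathit{def}_c)_x$, the two temporal operators are $D\wedge\langle C\rangle\mathbf X_\Gamma\psi$ and $\langle C\rangle((\psi_1\wedge D)\mathbin{\mathbf U_\Gamma}\psi_2)$. GHyLTL$_{S+C}$ model-checking is reducible to truth in second-order arithmetic [19], so the same holds for every HyperLTL$[\mathcal F]$.

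**The Graph of a Family.** The vertices are the clocks of $\mathcal F$, and there are the following edges.

- If $c$ and $d$ tick at the same position of some trace, there are *weak* edges in both directions, written $c\sim d$.
- If, on some trace, $c$ skips a position at which $d$ ticks, there is a *strict* edge from $c$ to $d$, written $c\succ d$.
- There is a strict edge from every clock to every context clock, including a loop at the latter. We call these *context edges*.

A *strict cycle* is a closed walk that uses a strict edge. The graph can be computed in polynomial space by PLTL satisfiability tests.

**Example 1.** For arbitrary criteria $\Gamma_1,\dots,\Gamma_k$, the *nested* family consists of the clocks $c_j=(\Gamma_j,\{\Gamma_1,\dots,\Gamma_{j-1}\})$ and has no context clocks. For $i<j$, each tick of $c_i$ is a barrier of $c_j$. Hence, edges between different clocks increase the index. No clock skips its own ticks, so there is no strict cycle. The case $k=1$ contains simple HyperLTL$_S$. The introduction uses $\Gamma_1=\{r\}$ and $\Gamma_2=\emptyset$.

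**Example 2.** For $i\in\mathbb Z/3\mathbb Z$, let $c_i=(\{p_{i-1},p_i\},\{\{p_{i-1}\}\})$. Apart from weak loops, the graph has exactly the edges $c_0\succ c_1\succ c_2\succ c_0$. So this family has a strict cycle, but none of its proper subfamilies has one.

**Annotations.** Let $\Theta\supseteq\mathrm{AP}$ be a finite set of PLTL formulas. The *annotation* of a trace records, at each position, which formulas of $\Theta$ hold there. The tableau construction [17] yields a Büchi automaton of exponential size accepting the annotations of the traces of $\mathcal T$, which can be explored in polynomial space. We always include in $\Theta$ the tests of the sentence at hand and all formulas $\mathit{tick}_c$, $\mathbf X\,\mathit{tick}_c$, and $\mathit{def}_c$.

## 3 Ordinal Time for HyperLTL[𝓕]

This section shows that families without strict cycles have a decidable model-checking problem. We start with two lemmata on global clocks, which are also used in Section 4. No result in this section or the next requires the clocks to be propositional.

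**Lemma 1.** *Let $g$ be a global clock that lies on no strict cycle, and let $K$ be its strongly connected component.*

1. *No edge enters $K$ from outside. In particular, a clock outside $K$ neither ticks at nor skips a tick of $g$.*
2. *$K$ contains no context clock, and every step of a clock in $K$ is a step of $g$.*

*Proof.* There is no strict edge inside $K$, and therefore no context clock. The clock $g$ ticks at or skips every positive position, so it has an edge to every clock that ticks somewhere. An edge into $K$ is not a context edge. Thus, its source ticks somewhere and belongs to $K$.

Now let $c\in K$ step from $i$ to $j$. As $g\not\succ c$, the clock $g$ ticks at $j$. As $c\not\succ g$, it does not tick strictly between $i$ and $j$. ∎

If all clocks are scoped, the pointers never leave a finite prefix. This allows us to add a global clock for free.

**Lemma 2.** *Let $\mathcal F$ have no global clock, and let $\psi$ be a body. One can construct in polynomial time a family $\mathcal F'$ and a HyperLTL$[\mathcal F']$ body that agrees with $\psi$ whenever all pointers are $0$. The family $\mathcal F'$ has a global clock on no strict cycle, and it has a strict cycle only if $\mathcal F$ has one.*

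*Proof.* Let $N$ be the nesting depth of the clocked operators in $\psi$. Define

$$\rho_0=\neg\mathbf Y\,\mathit{true},\qquad \rho_{j+1}=\bigvee_{c\in\mathcal F}(\neg\beta_c)\mathbin{\mathbf S}\rho_j .$$

Every clock has infinitely many barriers. By induction, each $\rho_j$ therefore holds on a finite nonempty prefix of each trace, and these prefixes grow with $j$. Iterating one clock from a position satisfying $\rho_j$ only visits positions satisfying $\rho_{j+1}$. So the evaluation of $\psi$ never moves a pointer out of the prefix defined by $\rho_N$.

The positive $\{\rho_N\}$-changepoints are exactly the positions outside this prefix. Hence, adding the criterion $\{\rho_N\}$ to the scope of every clock does not affect the evaluation. It also creates no new ticks or skips.

Finally, add the global clock $(\{\rho_N\},\emptyset)$, not as a context clock. Its ticks are barriers of all other clocks, so its only incoming edge is a weak loop. ∎

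We say that $\mathcal F$ is *synchronous in ordinal time* if there are ordinals $\alpha_c$ for $c\in\mathcal F$ and, for every trace $\sigma$, a strictly increasing map $t_\sigma$ from positions to ordinals, such that

$$t_\sigma(j)=t_\sigma(i)+\alpha_c\quad\text{whenever $c$ steps from $i$ to $j$ on $\sigma$.}$$

Ordinals are useful here because their addition absorbs small summands on the left. For instance, $n+\omega=\omega$, so a round takes time $\omega$ however many cycles it has.

**Lemma 3.** *A family has no strict cycle if and only if it has no context clock and is synchronous in ordinal time.*

*Proof.* Suppose there is no strict cycle. Then there is no context clock. Number the strongly connected components $1,\dots,k$ so that edges between components decrease the number. The *rank* of a clock is the number of its component.

Clocks ticking at the same position have the same rank, which we call the *level* of that position. A position at which no clock ticks has level $0$. Define

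$$t_\sigma(0)=0,\qquad t_\sigma(i)=t_\sigma(i-1)+\omega^{\ell}\quad\text{if $i>0$ has level $\ell$.}\tag{1}$$

Let a clock of rank $r$ step from $i$ to $j$. Then $j$ has level $r$. Every skipped position has a level below $r$, since strict edges decrease the rank. As $\omega^\ell+\omega^r=\omega^r$ for $\ell<r$, we obtain $t_\sigma(j)=t_\sigma(i)+\omega^r$.

Conversely, assume that there is no context clock and that timestamps exist. If $d$ ticks at $j$, it steps from $j-1$ to $j$. If $c$ also ticks at $j$, then $\alpha_c=\alpha_d$, because ordinal addition is strictly increasing in its right argument. If $c$ skips $j$, it steps from $j-1$ to a position beyond $j$, so $\alpha_c>\alpha_d$. Hence, there is no strict cycle. ∎

To decide model-checking, we merge traces by their timestamps. The crucial point is that a finite automaton can check such a merge, although the timestamps contain unbounded counters.

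**Theorem 1.** *For families without strict cycles, model-checking sentences with $m$ quantifier alternations is in $m$-EXPSPACE. This holds even if the family is part of the input.*

*Proof.* By Lemma 2, we may assume that there is a global clock. By Lemma 1, we may give its component the top rank $k$. Then every trace has infinitely many positions of level $k$, so its timestamps (1) form a cofinal $\omega$-sequence in $\omega^{k+1}$. A finite union of such sequences still has order type $\omega$.

The *merge* of $(\sigma_1,\dots,\sigma_n)$ is the infinite word that has one letter for each ordinal $t$ in this union, in increasing order. The letter has $n$ tracks. If $\sigma_i$ has a position with timestamp $t$, then track $i$ is *active* and carries the annotation of that position. Otherwise, it is blank.

*Recognizing merges.* All tracks are active in the first letter. The *pending level* of a track is the level of its next position. It can be read off the track's most recent annotation.

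Suppose the current letter has timestamp $t$. Consider a track with most recent timestamp $s$ and pending level $\ell$. Then $s\le t<s+\omega^\ell$, so $t=s+\delta$ for some $\delta<\omega^\ell$. The next timestamp of the track is therefore

$$s+\omega^\ell=s+\delta+\omega^\ell=t+\omega^\ell .$$

Thus, the tracks active in the next letter are exactly those with the least pending level. A Büchi automaton can enforce this rule, check that each track is active infinitely often, and run the annotation automaton on each track. We obtain an automaton $\mathcal M_n$ of exponential size accepting the merges of the tuples in $\mathrm{Tr}(\mathcal T)^n$.

*Translating the body.* We translate each body $\psi$ into an LTL formula $\psi^*$ on merges. At every letter where the tracks of all variables of $\psi$ are active, $\psi^*$ will hold if and only if $\psi$ holds at the corresponding pointers.

Tests are read off the annotation, and Boolean connectives are kept. Consider an operator labeled by $(c,C)$. As $c$ is not a context clock, $C$ contains all variables of the operands. Let $D$ say that all tracks in $C$ are active and carry $\mathit{def}_c$. Fix $x\in C$, and let $T$ say that track $x$ is active and carries $\mathit{tick}_c$.

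If $D$ holds, the steps on all tracks in $C$ add the same ordinal to the same timestamp. So they all end in the same letter, which is the next one satisfying $T$. Therefore, the following translations are correct:

$$(\mathbf X_{c,C}\,\psi)^*=D\wedge\mathbf X\big(\neg T\mathbin{\mathbf U}(T\wedge\psi^*)\big),$$

$$(\psi_1\mathbin{\mathbf U_{c,C}}\psi_2)^*=\psi_2^*\vee\Big(\psi_1^*\wedge D\wedge\mathbf X\big((T\to\psi_1^*\wedge D)\mathbin{\mathbf U}(T\wedge\psi_2^*)\big)\Big).$$

The result has polynomial size. Using $\mathcal M_n$, we obtain automata of exponential size for the merges that satisfy the body and for those that violate it.

*Eliminating quantifiers.* The timestamps of a trace do not depend on the other traces. So, for $n\geq2$, the merge of $(\sigma_1,\dots,\sigma_{n-1})$ arises from that of $(\sigma_1,\dots,\sigma_n)$ by removing the last track and deleting the letters that become entirely blank. This operation at most doubles the number of states of a Büchi automaton: one bit records whether the deleted infix visited an accepting state. It implements existential quantification. Negation is implemented by complementing and intersecting with $\mathcal M_n$.

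We start with the body if the innermost quantifier block is existential, and with its negation otherwise. Then $m$ complementations are needed, and the outermost block amounts to an emptiness test.

For $m=0$, this test runs on the fly in polynomial space. For $m\ge1$, the automaton before the last complementation has $m$-fold exponential size and can be constructed explicitly. The states of its complement have descriptions of size polynomial in that automaton [16]. So the final test runs on the fly in $m$-fold exponential space. ∎

These are the bounds for HyperLTL [13], which is the case of the single clock $(\emptyset,\emptyset)$.

Simple HyperLTL$_S$ is decided by re-encoding each trace and then reading the encodings in lockstep [5]. No such encoding exists for the two clocks $g$ and $c$ of the introduction. Below, a relation on infinite words is called $\omega$-regular if a Büchi automaton accepts it when reading its components in lockstep.

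**Proposition 1.** *Let $\mathcal T$ generate all traces over $\{r\}$. There is a HyperLTL$[\{g,c\}]$ body $\psi(x,y)$ for which there is no map $e$ from $\mathrm{Tr}(\mathcal T)$ onto an $\omega$-regular language, together with an $\omega$-regular relation $R$, such that $(\sigma,\sigma')$ satisfies $\psi$ exactly when $(e(\sigma),e(\sigma'))\in R$.*

*Proof.* Let $L$ be the set of traces satisfying $\theta=\neg r\wedge\mathbf{FG}(r\leftrightarrow\neg\mathbf X r)$. Listing the lengths of the rounds, each decreased by one, identifies $L$ with the sequences of natural numbers that are eventually zero. Let

$$\mathit{last}=(r\leftrightarrow\neg\mathbf Xr),\qquad \mathit{same}=\mathbf F_c(\mathit{last}_x\wedge\mathit{last}_y),\qquad \mathit{shorter}=\mathbf F_c(\mathit{last}_x\wedge\neg\mathit{last}_y).$$

The body

$$\psi=\theta_x\wedge\theta_y\wedge\big(\mathbf G_g\,\mathit{same}\vee\mathbf F_g(\mathit{shorter}\wedge\mathbf X_g\mathbf G_g\,\mathit{same})\big)$$

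compares two such sequences at their last difference. It thus defines a reflexive well-order of type $\omega^\omega$ on $L$.

Suppose $e$ and $R$ exist. By antisymmetry, $e$ is injective on $L$. Furthermore, $e(L)$ consists of the words $w$ in the range of $e$ with $(w,w)\in R$, so it is $\omega$-regular. Hence, $\omega^\omega$ is $\omega$-automatic. However, every countable $\omega$-automatic structure is automatic over finite words [15], and the automatic ordinals are exactly those below $\omega^\omega$ [9]. ∎

## 4 Lasso Models for HyperLTL[𝓕]

Next, we allow strict cycles as long as they avoid the global clocks. A *lasso* is an ultimately periodic trace, and $\mathrm{La}(\mathcal T)$ is the set of lassos in $\mathrm{Tr}(\mathcal T)$.

Intuitively, a global clock cuts each trace into finite blocks. The other clocks may do arbitrarily complicated work inside a block, but only finitely much information passes from one block to the next.

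**Lemma 4.** *If no global clock of $\mathcal F$ lies on a strict cycle, then $\mathrm{Tr}(\mathcal T)$ and $\mathrm{La}(\mathcal T)$ satisfy the same HyperLTL$[\mathcal F]$ sentences, for every $\mathcal T$.*

*Proof.* Fix a sentence. By Lemma 2, we may assume that there is a global clock $g$ on no strict cycle. Cut the annotation of each trace just before every tick of $g$. This codes the trace as a sequence of *blocks* in $A^\omega$, where $A$ is the countable set of nonempty finite words over $2^\Theta$. The annotation of a lasso is ultimately periodic, so a trace is a lasso if and only if its code is ultimately periodic.

Call the clocks in the component of $g$ *outer* and the others *inner*. By Lemma 1, an inner step stays in its block. An outer step moves all variables of its formula to the start of their next blocks.

A relation $R\subseteq(A^\omega)^n$ is *block-regular* if there are a finite set $B$, an arbitrary map $h\colon A^n\to B$, and an $\omega$-regular language $W\subseteq B^\omega$ such that

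$$\bar f\in R\iff h(\bar f(0))\,h(\bar f(1))\cdots\in W .$$

Block-regular relations are closed under Boolean operations and under adding coordinates. They are also closed under projection. To see this, let $h'(\bar a)=\{h(\bar a,a)\mid a\in A\}$. A tuple $\bar f$ is in the projection of $R$ if and only if

$$\text{some } b\in W \text{ satisfies } b(t)\in h'(\bar f(t))\text{ for all } t. \tag{2}$$

This is an $\omega$-regular condition on $h'(\bar f(0))\,h'(\bar f(1))\cdots$.

Moreover, an ultimately periodic tuple $\bar f$ in the projection has an ultimately periodic witness. Indeed, the words $b$ in (2) then form a nonempty $\omega$-regular language, so one of them is ultimately periodic. For every $t$, choose a block $a$ with $h(\bar f(t),a)=b(t)$, where the choice depends only on the pair $(\bar f(t),b(t))$. These blocks form the required witness.

The set of codes of traces of $\mathcal T$ is block-regular. Here, $h$ records whether $\mathit{tick}_g$ occurs in the first letter of a block and whether it occurs in a later one. It also records between which states of the annotation automaton the block has a run, and between which it has a run visiting an accepting state.

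We claim that the body defines a block-regular relation on these codes. Given a tuple of traces, let $V_t$ be the set of subformulas that hold when all pointers are at the start of block $t$. If all variables of a subformula point into their blocks with index $t$, its truth value can be computed from these blocks, the offsets of the pointers, and $V_{t+1}$:

- Tests, Boolean connectives, and inner operators are evaluated within the blocks.
- An outer formula $\mathbf X_{c,C}\,\chi$ holds if and only if $\mathit{def}_c$ holds for all variables in $C$ and $\chi\in V_{t+1}$.
- An outer formula $\chi_1\mathbin{\mathbf U_{c,C}}\chi_2$ holds if and only if $\chi_2$ holds, or if $\chi_1$ holds, $\mathit{def}_c$ holds for all variables in $C$, and the formula itself is in $V_{t+1}$.

So each tuple $\bar a$ of blocks determines a function $h(\bar a)$ on sets of subformulas, and $V_t=h(\bar f(t))(V_{t+1})$. On tuples that do not occur in codes, $h$ is arbitrary. There are finitely many such functions.

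The sequence $(V_t)$ is the only solution of these equations in which every outer until formula in $V_t$ has its right operand in $V_{t'}$ for some $t'\ge t$. This follows by induction on subformulas. The equation for a subformula refers only to its proper subformulas, except for an outer until, where the additional requirement selects the least solution. A Büchi automaton can guess and verify $(V_t)$, which proves the claim.

Consequently, each formula obtained by removing leading quantifiers from the sentence defines a block-regular relation over $\mathrm{Tr}(\mathcal T)$, and so does its negation. If the free variables are bound to lassos, each quantifier that has a witness or a counterexample therefore has one that is a lasso. An induction from the innermost quantifier outwards completes the proof. ∎

**Lemma 5.** *For every family, the problem whether $\mathrm{La}(\mathcal T)\models\varphi$ is reducible to truth in first-order arithmetic.*

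*Proof.* Lassos have finite descriptions, and membership in $\mathrm{Tr}(\mathcal T)$ is decidable for them. The annotation of a lasso is effectively ultimately periodic, so it has finitely many suffixes. Tests and steps depend only on the current suffix. Hence, a body can be evaluated on a tuple of lassos by inspecting a finite graph.

Decidable relations are effectively definable in first-order arithmetic. It remains to replace each trace quantifier by a quantifier over the numbers that describe lassos of $\mathcal T$. ∎

Lemmas 4 and 5 together yield the main result of this section.

**Theorem 2.** *If no global clock of $\mathcal F$ lies on a strict cycle, then HyperLTL$[\mathcal F]$ model-checking is reducible to truth in first-order arithmetic.*

## 5 Model-Checking HyperLTL[𝓕] for Propositional Families

We now prove the matching lower bounds. Fix a propositional family $\mathcal F$, and let $P$ be the set of propositions occurring in its clocks. Our formulas may only use the clocks of $\mathcal F$, so even the synchronous next operator may be unavailable.

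**Events.** The *event* at a position $i>0$ is the set of propositions in $P$ whose values at $i-1$ and $i$ differ. For a clock $(\Gamma,\mathcal D)$, an event $e\subseteq P$ is

- a *stop event* if it meets $\bigcup\mathcal D$,
- a *tick event* if it is not a stop event, and $\Gamma=\emptyset$ or $e\cap\Gamma\ne\emptyset$, and
- a *skip event* otherwise.

Every propositional clock has a tick event. The event $P$ is a tick event of every global clock and a stop event of every scoped clock.

Consider a trace whose event sequence ends in $P^\omega$. On it, nonempty subsets of $P$ have only proper changepoints. So a step passes over skip events and ends at the next tick event, unless it meets a stop event first, in which case it is undefined.

In particular, a common tick event of $c$ and $d$ witnesses $c\sim d$. A skip event of $c$ that is a tick event of $d$ witnesses $c\succ d$. Edges with such a witness are called *event edges*.

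The convention on changepoints can create further edges, and we need to account for one situation of this kind. Let $g=(\Gamma,\emptyset)$ with $\Gamma\neq\emptyset$. Let $c$ be a scoped clock with a tick event $u$ disjoint from $\Gamma$, such that no criterion in the scope of $c$ is a subset of $\Gamma$. Then $u$ witnesses $g\succ c$. On a trace with events $u^n(P\setminus\Gamma)^\omega$, both clocks tick at positions $1,\dots,n$. So $g\succ c\sim g$ is a strict cycle, which we call *exceptional*.

**Lemma 6.** *If $\mathcal F$ has a strict cycle, then it has one that is exceptional or consists of event edges and context edges. If some strict cycle visits a global clock, this one can be chosen to visit a global clock too.*

*Proof.* Suppose first that there are two global clocks. Name their criteria so that $\Gamma\ne\emptyset$, and $\Gamma'=\emptyset$ or $\Gamma'\not\subseteq\Gamma$. Then the events $\Gamma'\setminus\Gamma$ and $P$ witness a strict cycle through both clocks. So assume that there is at most one global clock.

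A skipped position always carries a skip event. A tick of a clock with empty criterion always carries a tick event. The same is true for a scoped clock with nonempty criterion $\Gamma$: its ticks are not barriers, so the criteria in its scope change again later. Then so does $\Gamma$, which makes the tick a proper $\Gamma$-changepoint.

If all edges are event edges or context edges, we are done. Any other edge is witnessed at a position $i$ that is a tick of a global clock $g=(\Gamma,\emptyset)$, $\Gamma\neq\emptyset$, only by convention. Thus, $\Gamma$ changes at no position from $i$ on. The other endpoint of the edge is a scoped clock $c$ that ticks at $i$ or skips it. In both cases, $c$ ticks at some $j\ge i$.

The event at $j$ is a tick event of $c$ disjoint from $\Gamma$. Every criterion in the scope of $c$ changes after $j$, so it is not a subset of $\Gamma$. Hence, $g$ and $c$ form an exceptional cycle. ∎

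**Sorts.** We use fresh propositions $\#$, $\mathit{end}$, and $\mathit{in}$. Let $u$ be an event and $v$ a nonempty finite sequence of events. The *sort* $S(u,v)$ contains, for all *parameters* $(n,j)\in\mathbb N^2$, the traces with the following properties:

- All propositions of $P$ are false initially, and the event sequence is $u^n\,v\,u^j\,P^\omega$.
- $\#$ holds exactly at position $n$, and $\mathit{end}$ holds exactly at position $n+|v|+j$.
- $\mathit{in}$ is arbitrary up to the position of $\mathit{end}$ and false afterwards.

For an exceptional cycle, we also use the sort $S'$. It is defined like $S(u,u)$, with $(P\setminus\Gamma)^\omega$ in place of $P^\omega$.

A *route* is a sequence $w=a_1\cdots a_l$ of clocks, and $\mathbf X_w$ abbreviates $\mathbf X_{a_1}\cdots\mathbf X_{a_l}$. The route *traverses* $v$ if $v=v_1\cdots v_l$, where each $v_i$ consists of skip events of $a_i$ followed by one tick event of $a_i$.

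We will use finitely many sorts, depending only on $\mathcal F$, and we mark each by its own fresh tag proposition. A finite transition system generates each sort together with some limit traces, on which $\mathit{end}$ never holds. Let $\mathcal T_{\mathcal F}$ be the disjoint union of these systems.

For each sort $S(u,v)$ that we use, $u$ will be a tick event of some clock $a$, and $v$ will be traversed by some route $w$. The sort is then defined in $\mathcal T_{\mathcal F}$ by its tag and the body $\mathbf F_a(\#_x\wedge\mathbf X_w\mathbf F_a\,\mathit{end}_x)$. The same works for $S'$ with $a=w=c$. So we may quantify over sorts.

**Addition.** The *value* of a trace with parameters $(n,j)$ is $n$. To implement addition, we walk around a strict cycle and copy the parameters from sort to sort, until we reach a clock that skips the prefix $u^n$. There we erase the prefix, and then we walk back. This moves the segment $u^j$ by $n$ positions.

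**Lemma 7.** *Consider a cycle as in Lemma 6 and a strict edge on it from $d$ to $c$. There are a tick event $u$ of $c$ and a formula that defines, in $\mathcal T_{\mathcal F}$, addition of values on $S(u,u)$.*

*Proof.* If $c$ is a context clock, let $u$ be any of its tick events. The addition formula of Regaud and Zimmermann [19] applies:

$$\mathbf F_{c,\{x_1,x_3\}}\big(\#_{x_1}\wedge\mathbf F_{c,\{x_2,x_3\}}(\#_{x_2}\wedge\#_{x_3})\big).$$

Otherwise, let $u$ be an event witnessing $d\succ c$. For an exceptional cycle, take the event from its definition. Fix a tick event $e_a$ for each clock $a$, with $e_c=u$. For a route $w=a_1\cdots a_l$, let $v_w=e_{a_1}\cdots e_{a_l}$ and $S_w=S(u,v_w)$. Note that $w$ traverses $v_w$ and that $S_c=S(u,u)$.

If $w$ traverses both $v$ and $v'$, then $x\in S(u,v)$ and $y\in S(u,v')$ have the same parameters if and only if they satisfy

$$\mathit{same}_w(x,y)=\mathbf F_c\big(\#_x\wedge\#_y\wedge\mathbf X_w\mathbf F_c(\mathit{end}_x\wedge\mathit{end}_y)\big).$$

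Indeed, on a trace with parameters $(n,j)$, exactly $n$ steps of $c$ lead to $\#$. Then $w$ leads across the middle part, and exactly $j$ further steps of $c$ lead to $\mathit{end}$.

Let $c=c_0,c_1,\dots,c_l=d$ be the remainder of the cycle. We construct routes $w_i$ beginning with $c_i$ such that equality of parameters between $S_{w_i}$ and $S_{w_{i+1}}$ is definable. Let $w_0=c$. Given $w_i=c_iw$, we distinguish the type of the next edge.

- *A weak edge witnessed by an event $h$.* Let $w_{i+1}=c_{i+1}w$. Both routes traverse $h\,v_w$. So we use $\exists z\in S(u,h\,v_w).\ \mathit{same}_{w_i}(x,z)\wedge\mathit{same}_{w_{i+1}}(z,y)$.
- *A strict edge witnessed by an event $h$.* Let $w_{i+1}=c_{i+1}w_i$. Both routes traverse $h\,v_{w_i}$, because $h$ is a skip event of $c_i$ and a tick event of $c_{i+1}$. We use the same formula with $z\in S(u,h\,v_{w_i})$.
- *A context edge.* Let $w_{i+1}=c_{i+1}w_i$. We take the additional step on $y$ alone:
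$$\mathbf F_c\big(\#_x\wedge\#_y\wedge\mathbf X_{c_{i+1},\{y\}}\mathbf X_{w_i}\mathbf F_c(\mathit{end}_x\wedge\mathit{end}_y)\big).$$
- *The weak edge of an exceptional cycle.* Here, $l=1$ and $d=g$. Let $w_1=g$. On traces in $S'$, both $c$ and $g$ tick at every positive position up to $\mathit{end}$. So the formula of the first case works with $z\in S'$.

The final route $w_l$ begins with $d$, for which $u$ is a skip event. So, on a trace in $S_{w_l}$ with parameters $(n,j)$, this route leads from position $0$ to position $n+|v_{w_l}|$. Hence, if $x\in S_{w_l}$ has parameters $(n,j)$, then $y\in S_{w_l}$ satisfies

$$\#_y\wedge\mathbf X_{w_l}\mathbf F_c(\mathit{end}_x\wedge\mathit{end}_y)$$

exactly when it has parameters $(0,j)$.

Now compose, by existential quantification, the equalities leading from $S_{w_0}$ to $S_{w_l}$, this relation, and the equalities leading back. We obtain a formula $\mathit{drop}(x,y)$ on $S(u,u)$. It says that $x$ and $y$ have parameters $(n,j)$ and $(0,j)$ for some $n$ and $j$. In that case, $\mathit{end}$ holds at position $n+j+1$ of $x$ and at position $j+1$ of $y$.

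Each step of $c$ on $S(u,u)$ advances by one position, and all steps up to $\mathit{end}$ are defined. Therefore,

$$\exists x,y\in S(u,u).\ \mathit{drop}(x,y)\wedge\mathbf F_c(\#_{x_1}\wedge\#_x)\wedge\mathbf F_c(\#_{x_2}\wedge\mathbf X_c\,\mathit{end}_y)\wedge\mathbf F_c(\#_{x_3}\wedge\mathbf X_c\,\mathit{end}_x)$$

says that $x_1,x_2,x_3$ have values $n$, $j$, and $n+j$ for some $n$ and $j$. ∎

It remains to encode sets. Every clock gives access to finite sets, and a global clock gives access to all sets.

**Lemma 8.** *If $\mathcal F$ has a strict cycle, then truth in first-order arithmetic is reducible to HyperLTL$[\mathcal F]$ model-checking. If a global clock lies on a strict cycle, then so is truth in second-order arithmetic. In both cases, the transition system depends only on $\mathcal F$.*

*Proof.* We first recall the classical argument that multiplication is definable from addition and set quantification (cf. [21]). For $m\ge1$, the number $m$ divides $n$ if and only if some set contains $n$ and, with each nonzero element $i$, an element $i'$ such that $i'+m=i$. This holds both for finite sets and for arbitrary sets.

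For $n\ge1$, the least positive common multiple of $n$ and $n+1$ is $n^2+n$, so squaring is definable. The identity $(a+b)^2=a^2+2ab+b^2$ then defines multiplication. Order is definable from addition. So it suffices to interpret numbers with equality and addition, together with membership in finite sets for the first claim and in arbitrary sets for the second.

Take a cycle from Lemma 6, a strict edge on it with target $c$, and the event $u$ from Lemma 7. We represent numbers by the values of traces in $S(u,u)$. Equality is expressed by $\mathbf F_c(\#_x\wedge\#_y)$, which also lets us assume that the three arguments of each addition are distinct variables. Addition is given by Lemma 7.

A trace $y\in S(u,u)$ also represents the finite set of positions at which $\mathit{in}$ holds, and every finite set arises in this way. Membership is expressed by $\mathbf F_c(\#_x\wedge\mathit{in}_y)$. This proves the first claim.

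For the second claim, let the cycle visit a global clock $g$. Read the cycle as a walk from $g$ to $g$ and choose its last strict edge. Its target $c$ is connected to $g$ by weak edges $c=b_0\sim\dots\sim b_l=g$.

If the cycle is not exceptional, let $h_0=u$, and let $h_i$ be a common tick event of $b_{i-1}$ and $b_i$ for $1\le i\le l$. Then $\mathbf F_{b_i}(\#_x\wedge\#_y)$ expresses equality of values between $S(h_i,h_i)$ and $S(h_{i+1},h_{i+1})$. If the cycle is exceptional, $\mathbf F_c(\#_x\wedge\#_y)$ expresses equality of values between $S(u,u)$ and $S'$. In both cases, we can definably pass from $x\in S(u,u)$ to a trace $x'$ of the same value on which $g$ ticks at every positive position up to $\#$.

Add to $\mathcal T_{\mathcal F}$ a tagged component generating the traces with event sequence $P^\omega$ and arbitrary values of $\mathit{in}$. These traces represent all subsets of $\mathbb N$, and $g$ ticks at all their positive positions. So $\mathbf F_g(\#_{x'}\wedge\mathit{in}_y)$ expresses membership.

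No quantifier in these formulas occurs under a temporal operator. Thus, the translated sentences can be put into prenex form. ∎

Theorems 1 and 2, Remark 1, and Lemma 8 together give our main result.

**Theorem 3.** *Let $\mathcal F$ be a propositional family.*

1. *If $\mathcal F$ has no strict cycle, then HyperLTL$[\mathcal F]$ model-checking is decidable, and it is in $m$-EXPSPACE for sentences with $m$ quantifier alternations.*
2. *If $\mathcal F$ has a strict cycle, but none through a global clock, then it is equivalent to truth in first-order arithmetic.*
3. *If $\mathcal F$ has a strict cycle through a global clock, then it is equivalent to truth in second-order arithmetic.*

*Given $\mathcal F$, one can decide which case applies.*

Both borders can also be described without the graph.

**Corollary 1.** *Let $\mathcal F$ be a propositional family.*

1. *HyperLTL$[\mathcal F]$ model-checking is decidable if and only if $\mathcal F$ has no context clock and is synchronous in ordinal time.*
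2. *It is equivalent to truth in second-order arithmetic if and only if some HyperLTL$[\mathcal F]$ sentence distinguishes $\mathrm{Tr}(\mathcal T)$ from $\mathrm{La}(\mathcal T)$ for some $\mathcal T$.*

*Proof.* The first item follows from Theorem 3 and Lemma 3.

For the second, if a distinguishing sentence exists, then Lemma 4 puts $\mathcal F$ into the third case of Theorem 3. If none exists, then model-checking is reducible to truth in first-order arithmetic by Lemma 5. That problem is definable in second-order arithmetic, whereas truth in second-order arithmetic is not [18]. So the latter is not reducible to model-checking. ∎

## 6 Conclusion

We have determined the complexity of model-checking for every propositional family of clocks, with and without contexts. The decidable families are those without contexts whose clocks all measure one ordinal-valued time. They include nested families of any depth, and they obey the space bounds of HyperLTL. Every other propositional family defines arithmetic, and it reaches second-order arithmetic exactly when a global clock lies on a strict cycle.

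Our upper bounds hold for arbitrary PLTL criteria, but the lower bounds rely on the freedom to concatenate propositional events. We leave open whether arbitrary PLTL families admit an effective classification. It also remains to classify families in the presence of clocked past operators and of quantifiers under temporal operators, and to compare the expressiveness of the nested logics with that of the logics studied in [4, 6].

## References

[1] E. Bartocci, T. A. Henzinger, D. Nickovic, A. Oliveira da Costa. Hypernode automata. CONCUR 2023.

[2] J. Baumeister, N. Coenen, B. Bonakdarpour, B. Finkbeiner, C. Sánchez. A temporal logic for asynchronous hyperproperties. CAV 2021.

[3] A. Bès. An application of the Feferman–Vaught theorem to automata and logics for words over an infinite alphabet. Logical Methods in Computer Science 4(1), 2008.

[4] A. Bombardelli, L. Bozzelli, C. Sánchez, S. Tonetta. Unifying asynchronous logics for hyperproperties. FSTTCS 2024. arXiv:2404.16778.

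[5] L. Bozzelli, A. Peron, C. Sánchez. Asynchronous extensions of HyperLTL. LICS 2021. arXiv:2104.12886.

[6] L. Bozzelli, A. Peron, C. Sánchez. Expressiveness and decidability of temporal logics for asynchronous hyperproperties. CONCUR 2022. arXiv:2207.02956.

[7] M. R. Clarkson, B. Finkbeiner, M. Koleini, K. K. Micinski, M. N. Rabe, C. Sánchez. Temporal logics for hyperproperties. POST 2014.

[8] M. R. Clarkson, F. B. Schneider. Hyperproperties. Journal of Computer Security 18(6), 2010.

[9] C. Delhommé. Automaticité des ordinaux et des graphes homogènes. Comptes Rendus Mathématique 339(1), 2004.

[10] S. Demri, D. Nowak. Reasoning about transfinite sequences. International Journal of Foundations of Computer Science 18(1), 2007.

[11] S. Feferman, R. L. Vaught. The first order properties of products of algebraic systems. Fundamenta Mathematicae 47, 1959.

[12] O. Finkel, S. Todorčević. Automatic ordinals. International Journal of Unconventional Computing 9, 2013.

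[13] B. Finkbeiner, M. N. Rabe, C. Sánchez. Algorithms for model checking HyperLTL and HyperCTL\*. CAV 2015.

[14] J. O. Gutsfeld, M. Müller-Olm, C. Ohrem. Deciding asynchronous hyperproperties for recursive programs. POPL 2024. arXiv:2201.12859.

[15] Ł. Kaiser, S. Rubin, V. Bárány. Cardinality and counting quantifiers on omega-automatic structures. STACS 2008.

[16] O. Kupferman, M. Y. Vardi. Weak alternating automata are not that weak. ACM Transactions on Computational Logic 2(3), 2001.

[17] O. Lichtenstein, A. Pnueli, L. Zuck. The glory of the past. Logics of Programs, 1985.

[18] H. Rogers. Theory of Recursive Functions and Effective Computability. MIT Press, 1987.

[19] G. Regaud, M. Zimmermann. The complexity of generalized HyperLTL with stuttering and contexts. GandALF 2025. arXiv:2509.14095. Full version: arXiv:2504.08509.

[20] G. Regaud, M. Zimmermann. The complexity of asynchronous HyperLTL. arXiv:2606.06091, 2026.

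[21] J. Robinson. Definability and decision problems in arithmetic. Journal of Symbolic Logic 14(2), 1949.

[22] B. Xin, W. N. Sumner, X. Zhang. Efficient program execution indexing. PLDI 2008.
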